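\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Lop}{\mathcal{L}}

\title{\bfseries An Equal-Area Rule for Optimal Liquidation\\
with Support and Resistance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Maeda's solution of the perpetual selling problem for
a geometric Brownian motion skewed upward at a support and downward at a higher
resistance, with a discount rate that is positive and exceeds the drift. The
elasticity of the value function obeys a scalar first-order equation, and the
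waiting band is fixed by equating two areas that move in opposite directions.
This one step gives existence, uniqueness and dominance in all three
geometries. The criterion for selling exactly at resistance, the transition
between geometries and the identification results follow from uniqueness. The
method also gives the band structure for finitely many levels of either sign.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Chart readers call a price level a \emph{support} if the price tends to bounce
up from it, and a \emph{resistance} if the price tends to be turned back down.
Skew Brownian motion \cite{HS} models such a level by a push in local time.
Optimal stopping with one skew point was studied by Alvarez and Salminen
\cite{AS}, who found that an upward push can disconnect the stopping region,
and by Zervos et al.\ \cite{ZRLB}, who solved the perpetual call on a skew
geometric Brownian motion, for which smooth fit can fail.

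Maeda \cite{M1} places a support $L$ below a resistance $H$ and asks when to
sell one unit of the asset, the discount rate being positive and larger than
the drift. The holder waits in a band around $L$. The band stops short of
$H$, contains $H$, or ends exactly at $H$, and an explicit criterion tells
these cases apart. In the first case the band reveals the support; only in the
second does it reveal the strength of the resistance.

We know of two proofs. The original one \cite{M1} carries coefficient pairs
across the levels by $2\times2$ matrices, writes a free-boundary system for
each geometry, and proves by a maximum principle that the candidate dominates
the pay-off. The revised version \cite{M2} has a shorter argument, credited
there to a referee, which covers any finite number of levels. It builds the
two fundamental solutions and their Wronskian, and passes to the coordinate of
Dayanik and Karatzas \cite{DK}. There it finds the curvature, the kinks and the
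behaviour at $0$ and $\infty$ of the transformed pay-off, and then studies the
chords of its least concave majorant.

The proof below needs no crossing matrices, fundamental pair, concave majorant
or maximum principle. It uses elementary facts about one scalar differential
equation and a standard application of the It\^o--Tanaka formula. No result of
\cite{M1,M2} is assumed.

\subsection{Why the elasticity}

The elasticity of a positive function $u$ is $q=xu'/u$. The pay-off $g(x)=x$
has elasticity $1$, so increments of $\log(u/g)$ are signed areas between $q$
and $1$, drawn against $\log x$. For a candidate value function, $q$ starts at
$1$ at the lower boundary and drifts upward. It jumps down at the support and
up at the resistance. It can therefore pass below $1$ only at $L$, and the band
ends when it gets back to $1$. Value matching says that the area gained before
$L$ equals the area lost after $L$. Dominance is automatic, because the gain
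comes first. The three geometries are the three ways of getting back to $1$:
before $H$, after $H$, or in the jump at $H$.

Several ingredients are borrowed. Passing to $q$ is the classical Riccati
substitution, and Dixit, Pindyck and S{\o}dal \cite{DPS} read optimal
thresholds as conditions on an elasticity. Our two areas are the logarithms of
the two suprema, normalised at $L$, that Beibel and Lerche \cite{BL1,BL2}
balance in two-sided problems. Shooting from the lower boundary appears in
Guerra, Nunes and Oliveira \cite{GNO}, and in \cite{M1} for two supports. From
\cite{M1} we also take the family $U_a$, the use of the upper boundary as
parameter in Section~\ref{sec:B}, the verification step and the algebra of the
inversion. What we add is the single crossing of the elasticity
(Lemma~\ref{lem:q}), which turns the three free-boundary problems into one
monotone equation.

\subsection{Outline}

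Section~\ref{sec:model} states the model and the main theorem.
Sections~\ref{sec:q}--\ref{sec:verify} prove it, and Section~\ref{sec:ident}
deduces the identification results. Section~\ref{sec:other}, which the main
theorem does not need, treats other signs and more levels.
Section~\ref{sec:concl} concludes.

\section{The model}
\label{sec:model}

\subsection{Geometric multi-skew Brownian motion}

We assume
\begin{equation}
\sigma>0,\qquad r>\max\{\mu,0\},\qquad 0<L<H,\qquad
\beta_L\in(0,1),\qquad \beta_H\in(-1,0].
\label{eq:ass}
\end{equation}
The price is the positive continuous solution (see \cite{HS,LG}) of
\[
dS_t=\mu S_t\,dt+\sigma S_t\,dW_t+\beta_L\,d\ell^L_t+\beta_H\,d\ell^H_t,
\]
where $W$ is a Brownian motion and $\ell^z$ is the symmetric local time of $S$
at $z$. Put $\beta_z:=0$ when $z$ is not a level, and
\[
\pi_z:=\frac{1+\beta_z}{1-\beta_z},\qquad
\Lop u:=\tfrac12\sigma^2x^2u''+\mu xu'.
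\]
Thus $\pi_L>1\ge\pi_H>0$, and $\pi_z=1$ elsewhere.

Let $u$ be continuous and piecewise $C^2$, meaning $C^2$ except at finitely
many points, where $u'$ and $u''$ have finite one-sided limits. The
It\^o--Tanaka formula \cite[Ch.~VI]{RY} gives
\begin{equation}
d\bigl(e^{-rt}u(S_t)\bigr)=e^{-rt}(\Lop-r)u(S_t)\,dt
+e^{-rt}\sum_z\frac{1-\beta_z}{2}\bigl(\pi_zu'(z^+)-u'(z^-)\bigr)\,d\ell^z_t
+dN_t,
\label{eq:ito}
\end{equation}
with $N$ a local martingale. The coefficient of $e^{-rt}d\ell^z_t$ is the sum
of $\frac12(u'(z^+)-u'(z^-))$, from the kink of $u$, and
$\frac12\beta_z(u'(z^+)+u'(z^-))$, from the push. Accordingly $u$ is called
\emph{$r$-harmonic} if $(\Lop-r)u=0$ off the levels and
$u'(z^+)=u'(z^-)/\pi_z$ at every $z$. A value and a one-sided slope at one
point determine exactly one such function, by solving the linear equation from
each level to the next.

\subsection{The stopping problem}

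With $g(x)=x$, the value of the right to sell is
\[
v(x):=\sup_\tau\E_x\bigl[e^{-r\tau}g(S_\tau)\bigr],
\]
where $\tau$ runs over the stopping times of $S$ and the reward is $0$ on
$\{\tau=\infty\}$. For $0<a\le L$ let $U_a$ be the $r$-harmonic function with
$U_a(a)=a$ and $U_a'(a^-)=1$. On $(0,H]$ it does not depend on $\beta_H$. We
impose the same free-boundary condition in every geometry:
\begin{equation}
0<a<L<b,\qquad U_a(b)=b,\qquad U_a'(b^-)\le1\le U_a'(b^+).
\label{eq:FB}
\end{equation}
For $b\ne H$ the inequalities are smooth fit, $U_a'(b)=1$. For $b=H$ they read
$\pi_H\le U_a'(H^-)\le1$.

\begin{theorem}[The three geometries; Maeda \cite{M1}]
\label{thm:main}
Assume \eqref{eq:ass}. Then \eqref{eq:FB} has exactly one solution $(a,b)$.
We have $v=U_a>g$ on $(a,b)$ and $v=g$ elsewhere, and the first exit time from
$(a,b)$ is optimal.

Let $(\bar a,\bar b)$, the \emph{$L$-band}, be the solution for $\beta_H=0$,
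which does not depend on $H$.
\begin{enumerate}
\item[\textup{(A)}] If $\bar b\le H$, then $(a,b)=(\bar a,\bar b)$ and $v$ does
not depend on $\beta_H$.
\end{enumerate}
If instead $\bar b>H$, the equation $U_a(H)=H$ has exactly one root $a^\star$
in $(0,L)$, and $\pi^\star:=U_{a^\star}'(H^-)$ lies in $(0,1)$. With
$\beta_H^\star:=(\pi^\star-1)/(\pi^\star+1)$ there are then two cases.
\begin{enumerate}
\item[\textup{(B)}] If $\beta_H>\beta_H^\star$, then $b>H$. The map
$\beta_H\mapsto b$ is an increasing $C^1$ diffeomorphism of
$[\beta_H^\star,0]$ onto $[H,\bar b]$, along which $a$ decreases continuously
from $a^\star$ to $\bar a$, and
\begin{equation}
\lim_{b\downarrow H}\frac{d\beta_H}{db}
=\frac{4(r-\mu)\,\pi^\star}{\sigma^2H(1+\pi^\star)^2}.
\label{eq:slope}
\end{equation}
\item[\textup{(C)}] If $\beta_H\le\beta_H^\star$, that is
$\pi_H\le\pi^\star$, then $(a,b)=(a^\star,H)$.
\end{enumerate}
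\end{theorem}

This is the solution given by Theorems 4.1, 4.3 and 5.2 and Propositions 4.6
and 5.1 of \cite{M1}. In each regime the system used there is an instance of
\eqref{eq:FB}, so the theorem also shows that this system has one and only one
admissible root.

\section{The elasticity and the crossing rule}
\label{sec:q}

Put
\[
P(q):=\frac{2}{\sigma^2}(r-\mu q)-q(q-1)=(q-\alpha_1)(\alpha_2-q).
\]
Since $P(0)>0$ and $P(1)=2(r-\mu)/\sigma^2>0$, the roots satisfy
$\alpha_1<0<1<\alpha_2$. If $u>0$ has elasticity $q=xu'/u$, then
$x^2u''/u=xq'+q(q-1)$, so that $(\Lop-r)u=\frac12\sigma^2u\,(xq'-P(q))$. Hence
$u$ is $r$-harmonic exactly when
\begin{equation}
xq'=P(q)\quad\text{off the levels},\qquad q(z^+)=q(z^-)/\pi_z.
\label{eq:ric}
\end{equation}
If $u(a)=a$, we recover $u$ from $q$ by
\begin{equation}
\log\frac{u(x)}{x}=\int_a^x\bigl(q(y)-1\bigr)\frac{dy}{y}.
\label{eq:area}
\end{equation}

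First ignore the levels. The solution $\theta$ of $t\theta'=P(\theta)$ with
$\theta(1)=1$ increases on $(0,\infty)$ from $\alpha_1$ to $\alpha_2$, with
$\theta'>0$. So
\[
I(t):=\int_1^t\bigl(\theta(y)-1\bigr)\frac{dy}{y}
\]
is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$,
with $I(1)=I'(1)=0$ and $I(\infty)=\infty$. The solution of $(\Lop-r)u=0$ that
fits $g$ smoothly at a point $c$ is
\begin{equation}
u(x)=x\,e^{I(x/c)},\qquad\text{with elasticity }\theta(x/c).
\label{eq:fit}
\end{equation}

Now restore the levels. An inequality for $q$ at a level refers to both
one-sided limits.

\begin{lemma}[Single crossing]
\label{lem:q}
For $0<a\le L$, the function $U_a$ and its elasticity $q_a$ are positive on
$(a,\infty)$. Moreover:
\begin{enumerate}
\item[\textup{(i)}] $q_a>1$ on $(a,L)$, and there is $b_a\in[L,\infty)$ with
$q_a<1$ on $(L,b_a)$ and $q_a>1$ on $(b_a,\infty)$;
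\item[\textup{(ii)}] for $x>L$, $q_a(x)$ is $C^1$ in $a$ and
$\partial_aq_a(x)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Solve \eqref{eq:ric} forward from $q(a^-)=1$. As $P>0$ on $[0,\alpha_2)$ and
$P<0$ on $(\alpha_2,\infty)$, a positive solution moves monotonically towards
$\alpha_2$ between the levels, and the jumps keep it positive. So $q$ exists
on $(a,\infty)$, is positive, and tends to $\alpha_2>1$. The positive function
that \eqref{eq:area} builds from it is $U_a$.

Since $P(1)>0$ and $\pi_H\le1$, once $q_a$ is at least $1$ it stays strictly
above $1$ until it meets $L$, and for ever if $L$ is already behind it. This
gives (i), with $b_a:=\inf\{x\ge L:q_a(x^+)\ge1\}$.

For (ii), $q_a(L^+)=\theta(L/a)/\pi_L$ has a negative derivative in $a$.
Solutions depend smoothly on their initial value. The derivative
$w=\partial_aq_a$ solves the linear equation $xw'=P'(q_a)w$ and is divided by
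$\pi_H$ at $H$, so it keeps its sign.
\end{proof}

\section{The free boundary}
\label{sec:fb}

\begin{proposition}[Equal areas]
\label{prop:area}
Condition \eqref{eq:FB} has exactly one solution $(a,b)$, and $U_a>g$ on
$(a,b)$.
\end{proposition}

\begin{proof}
Where $U_a(b)=b$, slope and elasticity coincide. So by Lemma~\ref{lem:q}(i),
condition \eqref{eq:FB} says that $a<L<b=b_a$ and $U_a(b_a)=b_a$. By
\eqref{eq:area}, the last equation is
\begin{equation}
\boxed{\ I(L/a)=\int_L^\infty\max\{1-q_a(x),0\}\,\frac{dx}{x}\ }
\label{eq:equal}
\end{equation}
Let $a$ increase through $(0,L]$. The left side decreases strictly and
continuously from $\infty$ to $0$. The right side is non-decreasing by
Lemma~\ref{lem:q}(ii). At $a=L$ it is finite, because $b_L<\infty$, and
positive, because $q_L(L^+)=1/\pi_L<1$. It is continuous by dominated
convergence. Hence \eqref{eq:equal} has exactly one root $a$, and $a<L$. Both
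sides are positive at the root, so $b_a>L$.

Finally, by \eqref{eq:area} and Lemma~\ref{lem:q}(i), $\log(U_a/g)$ rises
strictly from $0$ on $[a,L]$ and falls strictly to $0$ on $[L,b_a]$.
\end{proof}

By uniqueness, it now suffices to exhibit a solution of \eqref{eq:FB} in each
regime.

\subsection{Regime A: the band stops short of resistance}

Let $\bar b\le H$. Lowering $\beta_H$ from $0$ leaves $U_{\bar a}$ unchanged on
$(0,H]$ and cannot decrease $U_{\bar a}'(\bar b^+)$. So $(\bar a,\bar b)$ still
solves \eqref{eq:FB}, with the same function on the band.

\subsection{Regime C: the band ends at resistance}

Let $\bar b>H$. For $0<a\le L$ put
\[
m(a):=\log\frac{U_a(H)}{H}=I(L/a)+\int_L^H\bigl(q_a(x)-1\bigr)\frac{dx}{x},
\qquad s(a):=q_a(H^-)>0.
\]
Neither function depends on $\beta_H$. By Lemma~\ref{lem:q}(ii) both are $C^1$,
with $m'<0$ and $s'<0$. Since $H$ lies in $(L,\bar b)$,
Proposition~\ref{prop:area} and Lemma~\ref{lem:q}(i), applied with $\beta_H=0$,
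give $m(\bar a)>0$, $s(\bar a)<1$ and $q_{\bar a}<1$ on $(L,H)$. Then also
$q_L<1$ on $(L,H)$, so $m(L)<0$. Thus $m$ has exactly one zero $a^\star$, which
lies in $(\bar a,L)$, and
\[
0<\pi^\star=s(a^\star)<s(\bar a)<1.
\]
The left and right slopes of $U_{a^\star}$ at $H$ are $\pi^\star$ and
$\pi^\star/\pi_H$. Hence $(a^\star,H)$ solves \eqref{eq:FB} if and only if
$\pi_H\le\pi^\star$.

\subsection{Regime B and the transition}
\label{sec:B}

Keep $\bar b>H$. By \eqref{eq:fit}, smooth fit at a point $b>H$ means that
$U_a(x)=xe^{I(x/b)}$ on $[H,\infty)$. Comparing values and elasticities at
$H^+$, we see that a pair with $0<a<L$ and $b>H$ solves \eqref{eq:FB} if and
only if
\begin{equation}
m(a)=I(H/b),\qquad s(a)=\pi_H\,\theta(H/b).
\label{eq:B}
\end{equation}
So these equations hold at $(a,b,\pi_H)=(\bar a,\bar b,1)$. They also hold at
$(a^\star,H,\pi^\star)$.

Let $b$ run from $H$ to $\bar b$. Then $I(H/b)$ increases from $m(a^\star)$ to
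$m(\bar a)$. The first equation therefore defines a $C^1$ function $a(b)$,
decreasing from $a^\star$ to $\bar a$, with $a'(H)=0$ because $I'(1)=0$.
Meanwhile $\theta(H/b)$ decreases from $1$ to $s(\bar a)>0$. The second
equation then defines $\pi_H(b)>0$, and
\begin{equation}
\frac{d}{db}\log\pi_H(b)=\frac{s'(a(b))\,a'(b)}{s(a(b))}
+\frac{P(\theta(H/b))}{b\,\theta(H/b)}>0,
\label{eq:dpi}
\end{equation}
since the first term is non-negative and the second is positive. So
$b\mapsto\pi_H(b)$ is an increasing $C^1$ diffeomorphism of $[H,\bar b]$ onto
$[\pi^\star,1]$. Its inverse provides the solution of \eqref{eq:FB}, with
$b>H$, for every $\pi_H\in(\pi^\star,1]$. At $b=H$ the derivative
\eqref{eq:dpi} equals $P(1)/H$, and $d\beta_H/d\pi_H=2/(1+\pi_H)^2$ gives
\eqref{eq:slope}.

The Jacobian determinant of \eqref{eq:B} in $(a,b)$ is $m'(a)s(a)$ times
\eqref{eq:dpi}. The system is thus non-singular along the branch, as
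\cite[Prop.~4.6]{M1} also asserts.

\section{Verification}
\label{sec:verify}

\begin{lemma}[Verification]
\label{lem:ver}
Let $D$ be a finite union of disjoint open intervals with compact closure in
$(0,\infty)$. Let $V\ge g$ be continuous, $r$-harmonic on each of these
intervals and equal to $g$ off $D$. If
\begin{equation}
\pi_zV'(z^+)\le V'(z^-)\qquad\text{for every }z\notin D,
\label{eq:kink}
\end{equation}
then $V=v$, and the first exit time $\tau$ from $D$ is optimal.
\end{lemma}

\begin{proof}
The function $V$ is piecewise $C^2$, and $(\Lop-r)g=(\mu-r)x<0$. By
\eqref{eq:ito} and \eqref{eq:kink}, $e^{-rt}V(S_t)$ is a non-negative local
supermartingale, hence a supermartingale. Optional sampling and $V\ge g$ give
$V\ge v$. Stopped at $\tau$, the same process is a bounded local martingale. As
$t\to\infty$ it tends to $e^{-r\tau}S_\tau$ on $\{\tau<\infty\}$ and, since
$r>0$, to $0$ otherwise. So $V(x)=\E_x[e^{-r\tau}S_\tau]\le v(x)$.
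\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $D=(a,b)$ from Proposition~\ref{prop:area}, with $V=U_a$ on $D$ and $V=g$
elsewhere. At every $z\notin D$ we have $\pi_z\le1$ and $V'(z^+)=1$. Also
$V'(z^-)=1$, except possibly at $z=b$, where
$V'(b^-)=\pi_bU_a'(b^+)\ge\pi_b$. So \eqref{eq:kink} holds and
Lemma~\ref{lem:ver} applies. The assertions about $(a,b)$ in the three regimes
were proved in Section~\ref{sec:fb}.
\end{proof}

\section{Identification}
\label{sec:ident}

The next two statements are Theorems 6.1 and 6.2 of \cite{M1}.

\begin{corollary}[Resistance]
Assume \eqref{eq:ass} and fix all parameters except $\beta_H$. The band, or
equivalently the value function, determines $\beta_H\in(-1,0)$ if and only if
$\bar b>H$ and $\beta_H>\beta_H^\star$.
\end{corollary}

\begin{proof}
In regimes A and C, neither the band nor $v$ changes as $\beta_H$ ranges over
an interval. In regime B the boundary $b$ exceeds $H$ and is strictly
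increasing in $\beta_H$.
\end{proof}

Only now do we need explicit formulae. The powers $x^{\alpha_1}$ and
$x^{\alpha_2}$ solve $(\Lop-r)u=0$, so \eqref{eq:fit} with $c=1$ gives
\[
te^{I(t)}=\chi(t):=
\frac{(\alpha_2-1)t^{\alpha_1}+(1-\alpha_1)t^{\alpha_2}}{\alpha_2-\alpha_1},
\qquad \theta(t)=\frac{t\chi'(t)}{\chi(t)}.
\]

\begin{corollary}[Support]
Fix $\sigma>0$, $r>\max\{\mu,0\}$ and $0<a<b$. For $L>0$ and
$\beta_L\in(0,1)$, the interval $(a,b)$ is the $L$-band if and only if
\begin{equation}
L=\left[\frac{(\alpha_2-1)(b^{1-\alpha_1}-a^{1-\alpha_1})}
{(1-\alpha_1)(a^{1-\alpha_2}-b^{1-\alpha_2})}\right]^{1/(\alpha_2-\alpha_1)},
\qquad
\beta_L=\frac{\theta(L/a)-\theta(L/b)}{\theta(L/a)+\theta(L/b)}.
\label{eq:inv}
\end{equation}
In that case $(a,b)$ is the continuation region, and its exit time is optimal,
for every $H\ge b$ and $\beta_H\in(-1,0]$.
\end{corollary}

\begin{proof}
Let $\beta_H=0$. Matching at $L$ the functions \eqref{eq:fit} for $c=a$ and
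$c=b$ turns \eqref{eq:FB} into
\[
I(L/a)=I(L/b),\qquad \theta(L/a)=\pi_L\,\theta(L/b).
\]
The ordering $a<L<b$ need not be added: the first equation forces it, because
$I$ is strictly monotone on each side of $1$. That equation reads
$a\chi(L/a)=b\chi(L/b)$, which after division by $L^{\alpha_1}$ is linear in
$L^{\alpha_2-\alpha_1}$. Solving it, and solving the second equation for
$\beta_L$, gives \eqref{eq:inv}. The last assertion is
Theorem~\ref{thm:main}(A).
\end{proof}

\section{Other signs and more levels}
\label{sec:other}

The concave-majorant proof also gives the band structure for any finite set of
levels \cite[Thm.~3.1(ii)--(v)]{M2}. So does ours, on repeating the shot from
left to right. Keep $\sigma>0$ and $r>\max\{\mu,0\}$, and allow finitely many
levels $z$, each adding a term $\beta_z\,d\ell^z$ with $0<|\beta_z|<1$ to the
price. Call $z$ a support if $\beta_z>0$ and a resistance otherwise. Formulae
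\eqref{eq:ito}, \eqref{eq:ric} and \eqref{eq:area} and Lemma~\ref{lem:ver}
hold unchanged.

\begin{theorem}[Finitely many levels]
\label{thm:many}
The set $\{v>g\}$ is a finite union of disjoint open intervals, the bands,
with compact closure in $(0,\infty)$, and its exit time is optimal. Each band
contains a support and each support lies in a band. On a band, $v$ agrees with
an $r$-harmonic function $u$ satisfying $u'(z^-)\le1\le u'(z^+)$ at both ends
$z$.
\end{theorem}

\begin{proof}
For $a$ not a support and $1\le p\le1/\pi_a$, let $U_{a,p}$ be the
$r$-harmonic function with value $a$ and right slope $p$ at $a$. Its left slope
is $\pi_ap\le1$. As in Lemma~\ref{lem:q}, it is positive on $(a,\infty)$, and
its elasticity there is positive, exceeds $1$ up to the next support, and tends
to $\alpha_2$. Two solutions of \eqref{eq:ric} keep their order. Call $(a,p)$
\emph{good} if $U_{a,p}\ge g$ on $[a,\infty)$.

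\emph{A first good pair.} Fix $a_0$ below all levels and let $a<a_0$. The
elasticity of $U_{a,1}$ gains the area $I(a_0/a)$ on $(a,a_0)$. Afterwards it
loses no more than the elasticity of $U_{a_0,1}$ does, which is a finite
amount. So $(a,1)$ is good for small $a$.

\emph{The next band.} Let $(c,p_0)$ be good, and suppose there is a support
above $c$. Let $L$ be the first one. Starting from $(c,p_0)$, lower $p$ to $1$
and then raise $a$. As $a$ rises to a resistance $z$, $U_{a,1}$ tends to
$U_{z,1/\pi_z}$; lower $p$ to $1$ again and go on. Finish at $a=L$, with the
function that has value $L$ and left slope $1$ there.

This is a continuous path of $r$-harmonic functions $u$, each with elasticity
at least $1$ at $L^-$. By comparison with the last of them, all the
elasticities exceed $1$ beyond some fixed $M$. So $\min_{x\ge L}u(x)/x$ is
attained in $[L,M]$ and varies continuously. It is at least $1$ at the start
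and less than $1$ at the finish. Hence it equals $1$ for some $u=U_{a,p}$ on
the path with $c\le a<L$.

Since $u>g$ on $(a,L]$, the first $b>a$ with $u(b)=b$ lies above $L$. It is a
local minimum of $u-g$, so $u'(b^-)\le1\le u'(b^+)$. Therefore $b$ is not a
support and $(b,u'(b^+))$ is good. Put $V:=u$ on $(a,b)$, and repeat from this
new pair until no support remains. Put $V:=g$ off the bands so obtained.

\emph{Verification.} A point $z$ outside the bands is not a support. If it is
not the upper end of a band, then $V'(z^-)=1$ and $V'(z^+)\le1/\pi_z$. If it is
the upper end of a band carrying $u$, then $V'(z^+)$ is either $1$ or a slope
$p$ obtained by lowering $u'(z^+)$. So $V'(z^+)\le u'(z^+)=V'(z^-)/\pi_z$. In
both cases \eqref{eq:kink} holds, and Lemma~\ref{lem:ver} gives $V=v$.
\end{proof}

\begin{corollary}[Two supports]
Suppose the only levels are two supports, and consider the band that each
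would have alone. If these two intervals are disjoint, their union is
$\{v>g\}$. Otherwise $\{v>g\}$ is one interval containing both supports, with
smooth fit at its ends.
\end{corollary}

\begin{proof}
If they are disjoint, apply Lemma~\ref{lem:ver} to the two one-level
solutions. Conversely, if Theorem~\ref{thm:many} gives two bands, each contains
one level and has smooth fit at both ends. By the uniqueness in
Proposition~\ref{prop:area} they are the one-level bands, which are therefore
disjoint.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For a support below a resistance and $r>\max\{\mu,0\}$, the selling problem
comes down to the monotone equation \eqref{eq:equal}. The holder sells exactly
at resistance when the elasticity reaches or jumps over $1$ there. A stronger
resistance only makes that jump overshoot further, at a price where the holder
has already sold. This is why the rule stays fixed over an interval of
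strengths, and why the strength cannot then be recovered from it. The entry
problem of \cite{M2}, and the finer description in \cite{M1,M2} of the
transitions for the other sign pairs, are not treated here.

\section*{Declaration on the use of generative AI}

This paper was written by Claude, an AI model made by Anthropic.

\end{document}
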